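\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

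\title{Self-similar spreading of aligning swarms\\ with short-range, positive definite interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how mass escapes to infinity in the mean-field Cucker--Smale model with a short-range $C^2$ potential. The Fourier transform of the potential is assumed to be positive and to satisfy a logarithmic derivative bound. Gaussians and regularized Morse potentials with positive integral qualify. If the potential is repulsive and the alignment strength tends to a positive limit at an algebraic rate, then every compactly supported solution of finite entropy spreads like $t^{1/(d+2)}$. After rescaling, it converges to the Barenblatt profile of the porous medium equation. For potentials with an attractive part, the same holds at small energy or under strong constant alignment. If the alignment strength decays like $|x|^{-\beta}$, with $\beta$ below an explicit threshold, then sufficiently dilute swarms spread like $t^{1/(d+2-\beta)}$. Their profile is the steady state of an aggregation--diffusion equation whose attractive potential is generated by the alignment.
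\end{abstract}

\begin{minipage}{0.9\linewidth}
\footnotesize
\textbf{AMS classification:} 35B40, 35Q83, 82C22, 93A16.
\medskip

\noindent\textbf{Keywords:} Interacting particle systems, mean-field limit, long-time behaviour, Cucker--Smale model, Barenblatt profile
\end{minipage}

\section{Introduction}

The aim of this article is to describe the long-time behaviour of swarms that do not flock. We study the mean-field equation
\begin{equation}\label{eq:kin}
\begin{gathered}
\partial_tf+v\cdot\nabla_xf+\nabla_v\cdot\big((\cA_t-\nabla\Phi_t)f\big)=0,\qquad (x,v)\in\R^d\times\R^d,\quad d\ge1,\\
\Phi_t=\V*\rho_t,\qquad \cA_t(x,v)=\int\psi(|x-x'|)(v'-v)\dd f_t(x',v').
\end{gathered}
\end{equation}
Here $\rho_t$ is the position marginal of $f_t$, $\V$ is the interaction potential and $\psi$ is the alignment strength. Initial data are always compactly supported probability measures with mean position and mean velocity zero.

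For $\V=0$ and slowly decaying $\psi$, the support of $\rho_t$ stays bounded \cite{CS,CFRT}. Jacob and Totzeck \cite{JT} identified the port-Hamiltonian structure of \eqref{eq:kin} and proposed to study its long-time behaviour by LaSalle's principle. In an erratum, Daun, Happ, Jacob and Totzeck \cite{DHJT} proved that velocities and forces tend to zero when $\inf\psi>0$. They also showed that for repulsive $\V$ a trajectory may have no limit point in the Wasserstein space $\mathcal P_2$. Their argument is by contradiction, and it does not tell how fast the mass escapes or which shape the swarm takes. We answer both questions under the following hypotheses, where $\langle x\rangle=1+|x|$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The potential $\V\in C^2(\R^d)$ is even and satisfies
\[
|\V|+|\nabla\V|+|D^2\V|\le C\langle x\rangle^{-d-3},\qquad \hat\V>0,\qquad |\xi\cdot\nabla\hat\V(\xi)|\le C|\xi|^2\hat\V(\xi).
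\]
\item The function $x\mapsto\psi(|x|)$ is positive and $C^1$. There are $\psi_\infty>0$, $\delta\in(0,\frac12]$ and
\[
0\le\beta<\beta_d:=\tfrac12\big(d+2-\sqrt{d^2+2d+4}\big)
\]
such that $\psi(s)=\psi_\infty s^{-\beta}(1+O(s^{-\delta}))$ and $\psi'(s)=O(s^{-1-\beta})$ as $s\to\infty$.
\end{enumerate}
\end{assumption}

We have $\beta_d\approx0.177,\ 0.268,\ 0.321$ for $d=1,2,3$, and $\beta_d<\frac12$ for all $d$. We set
\[
k=2-\beta,\qquad\alpha=\frac1{d+k},\qquad\kappa=\int\V\dd x>0,\qquad W(y)=\frac{\psi_\infty}k|y|^k.
\]
We shall see that exactly one centered, compactly supported probability density $\mu_\infty$ satisfies
\begin{equation}\label{eq:profile}
\mu_\infty=\Big(c-\frac\alpha\kappa\,W*\mu_\infty\Big)_+\qquad\text{for some }c\in\R.
\end{equation}
Let $\mu_t$ be the image of $\rho_t$ under $x\mapsto t^{-\alpha}x$, let $\mathcal W_k$ be the Wasserstein distance of order $k$, and let $\cH(f_t)=\frac12\int(|v|^2+\Phi_t)\dd f_t$ be the Hamiltonian.

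\begin{definition}
A solution of \eqref{eq:kin} \emph{spreads self-similarly} if
\begin{gather}
\lim_{t\to\infty}\mathcal W_k(\mu_t,\mu_\infty)=0,\qquad \lim_{t\to\infty}t^{d\alpha}\cH(f_t)=\frac\kappa2\int\mu_\infty^2\dd y,\label{eq:conv}\\
\lim_{T\to\infty}\frac1T\int_T^{2T}t^{1-\alpha}\int\Big|v-\frac{\alpha x}t\Big|\dd f_t\dd t=0.\label{eq:hubble}
\end{gather}
\end{definition}

Our first result concerns $\beta=0$, so that $\inf\psi>0$ as in \cite{DHJT}. In this case
\[
\mu_\infty(y)=\Big(c'-\frac{\psi_\infty}{2(d+2)\kappa}|y|^2\Big)_+
\]
is the Barenblatt profile of the porous medium equation $\partial_t\rho=\frac{\kappa}{2\psi_\infty}\Delta\rho^2$.

\begin{theorem}[Barenblatt asymptotics]\label{thm:A}
Let Assumption~\ref{ass} hold with $\beta=0$, and let $f_0$ be a density with $\int f_0\log f_0<\infty$. The solution of \eqref{eq:kin} spreads self-similarly in each of the following cases:
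\begin{enumerate}
\item[(i)] the potential is repulsive, that is, $x\cdot\nabla\V(x)<0$ for $x\ne0$;
\item[(ii)] $\cH(f_t)<h_0$ for some $t\ge0$, where $h_0>0$ depends only on $\V$ and $\psi$;
\item[(iii)] $\psi$ is constant and $\psi\ge\psi_0$, where $\psi_0$ depends only on $\V$.
\end{enumerate}
\end{theorem}

Case (i) is the sign condition of \cite[Counterexample 1.4]{DHJT} and involves no smallness. Cases (ii) and (iii) allow long-range attraction. Our second result covers decaying Cucker--Smale weights, for which both the exponent and the profile change.

\begin{theorem}[decaying alignment]\label{thm:B}
Let Assumption~\ref{ass} hold. For every $\Lambda\ge1$ there is $\ell_0=\ell_0(\Lambda,\V,\psi)$ with the following property. If $\ell\ge\ell_0$ and $f_0$ is a density with
\[
\supp f_0\subset B_{\Lambda\ell}\times B_\Lambda,\qquad f_0\le\Lambda\ell^{-d},
\]
then the solution of \eqref{eq:kin} spreads self-similarly.
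\end{theorem}

For instance, the theorem applies to $f_0=\ell^{-d}g(x/\ell,v)$ for any bounded, centered, compactly supported probability density $g$ and all large $\ell$. Equation \eqref{eq:profile} describes the steady state of an aggregation equation with quadratic diffusion and attractive potential $\alpha W$. This attraction is not present in \eqref{eq:kin}. It arises because the velocities in an expanding swarm are close to $\alpha x/t$, so that the alignment force becomes $-\frac\alpha t\nabla\Psi(|\cdot|)*\rho_t$, where
\[
\Psi(s)=\int_0^s s'\psi(s')\dd s'.
\]
This is the function that appears in the virial functional of \cite{DHJT}, and $W$ is its leading part at infinity.

\medskip
Barenblatt spreading was predicted for first order swarms on the line by Leverentz, Topaz and Bernoff \cite{LTB}, using a long-wave expansion and simulations; see also \cite[Section 4.3]{BCY}. For first order models, the limit from a concentrating potential to the porous medium equation is known on bounded time intervals \cite{Oel,LMG,BE}. The zero inertia limit with alignment is treated in \cite{FST}. Large-time profiles are known for the damped Euler equations \cite{HMP}, where the pressure law is part of the model, and for aggregation equations with linear diffusion \cite{KS}. We know of no earlier result of this kind for \eqref{eq:kin}.

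The difficulty is that \eqref{eq:kin} has no diffusion and contracts phase space volume. The swarm could break into clumps on the scale of $\V$, and its pressure would then not be a function of the macroscopic density. Lions and Mas-Gallic \cite{LMG} exclude this for first order models by an entropy identity, which is not available here. Our substitute, Lemma~\ref{lem:jac}, follows the particles with a common initial velocity by a Riccati equation, as in the theory of critical thresholds \cite{TT}. We combine it with the virial identity of \cite{DHJT} and with a rescaled energy in the spirit of \cite{CT,DR}. The pressure is then identified by Allard's strong constancy lemma \cite{All}.

Section~\ref{sec:not} fixes the notation, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:ex} gives examples.

\section{The model and notation}\label{sec:not}

Assumption~\ref{ass} is in force from now on. It implies $\psi(s)\asymp\langle s\rangle^{-\beta}$ and $|\psi'|\le C\psi$. For $0\le\beta<\frac12$, the condition $\beta<\beta_d$ is equivalent to
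\begin{equation}\label{eq:beta}
\frac d2\Big(1-\frac{3\beta}k\Big)>2\beta.
\end{equation}
Balls are open and matrices carry the Frobenius norm. Constants may depend on $d$, $\V$ and $\psi$ unless stated otherwise. We often omit the index $t$, and a prime marks the second variable of a double integral.

Equation \eqref{eq:kin} has a unique global, compactly supported solution \cite{CCR}. It is transported by the $C^1$ flow of the characteristic equations
\[
\dot X_t=V_t,\qquad \dot V_t=\cA_t(X_t,V_t)-\nabla\Phi_t(X_t),
\]
which we also consider for starting points outside the support. Mean position and mean velocity remain zero. We define the functions
\[
\gamma=\psi(|\cdot|)*\rho,\qquad \cN=\big(|\nabla\V|+|D^2\V|+|\psi'(|\cdot|)|\big)*\rho
\]
and, with $z=x-x'$, the functionals
\begin{align*}
K&=\tfrac12\int|v|^2\dd f,& E&=\tfrac12\iint\V(z)\dd\rho\dd\rho',& \cD&=\tfrac12\iint\psi(|z|)|v-v'|^2\dd f\dd f',\\
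G&=-\iint\Delta\V(z)\dd\rho\dd\rho',& I&=\tfrac12\iint\Psi(|z|)\dd\rho\dd\rho',& J&=\tfrac12\iint\psi(|z|)|z|^2\dd\rho\dd\rho'.
\end{align*}
Thus $\cH=K+E$. Up to positive factors, $E=\int\hat\V|\hat\rho|^2$ and $G=\int|\xi|^2\hat\V|\hat\rho|^2$. Both are nonnegative, and $G/E$ measures the structure of $\rho$ on the scale of $\V$. The entropy is $\cS(f)=\int f\log f$.

\begin{proposition}[balance laws, see {\cite[Propositions 2.1 and 3.6]{DHJT}}]\label{prop:bal}
We have $\dot\cH=-\cD$ and
\[
\dot I=\tfrac12\iint\psi(|z|)\,z\cdot(v-v')\dd f\dd f',\qquad
\ddt\Big(I+\int x\cdot v\dd f\Big)=2K-\tfrac12\iint z\cdot\nabla\V(z)\dd\rho\dd\rho'.
\]
\end{proposition}

These identities follow by differentiation along characteristics and need no lower bound on $\psi$. Liouville's formula gives $\ddt\cS(f_t)=d\int\gamma\dd\rho$, so finite entropy is preserved. The Fourier transform of $-z\cdot\nabla\V$ is $d\hat\V+\xi\cdot\nabla\hat\V$, and therefore
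\begin{equation}\label{eq:vir}
\Big|\ddt\Big(I+\int x\cdot v\dd f\Big)-d\,\cH\Big|\le C(K+G),
\end{equation}
where $C$ depends only on $\V$. Both $k\Psi(s)$ and $s^2\psi(s)$ equal $\psi_\infty s^k+O(\langle s\rangle^{k-\delta})$. Hence, by Jensen's inequality,
\begin{equation}\label{eq:mom}
\int|x|^k\dd\rho\le C(1+I),\qquad |J-kI|+\Big|I-\tfrac12\iint W(z)\dd\rho\dd\rho'\Big|\le C(1+I)^{1-\delta/k}.
\end{equation}

\begin{lemma}\label{lem:mass}
For every probability measure $\rho$, every $x\in\R^d$ and every $\ell\ge1$,
\[
\iint\langle z\rangle^{-d-1}\dd\rho\dd\rho'\le CE,\qquad \rho(B_\ell(x))\le C\ell^{d/2}E^{1/2},
\]
where $C$ depends only on $\V$.
\end{lemma}

\begin{proof}
Let $m_q$ be the mass of the cube $q+[0,1)^d$, $q\in\mathbb Z^d$. Choose a Schwartz function $\zeta\ge0$ with $\zeta\ge1$ on $[-1,1]^d$ and compactly supported Fourier transform. Then $|\hat\zeta|\le C\hat\V$, so $\sum m_q^2\le\iint\zeta(z)\dd\rho\dd\rho'\le CE$. The first claim follows from Young's inequality on $\mathbb Z^d$ and the second from the Cauchy--Schwarz inequality.
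\end{proof}

\section{Proofs of the new results}\label{sec:proofs}

\subsection{An entropy estimate for the positions}

\begin{definition}\label{def:over}
Let $\Lambda\ge1$, and let $\bar\gamma$ and $\eta$ be positive continuous functions of time with $\eta\le1/(30\Lambda)$. A solution is \emph{overdamped} on $[t_0,t_1]$ if
\begin{enumerate}
\item[(a)] the strip $\R^d\times B_\Lambda$ contains $\supp f_{t_0}$, and no characteristic leaves it during $[t_0,t_1]$;
\item[(b)] $\gamma\le\bar\gamma$ and $\cN\le\eta\gamma^3/\bar\gamma$ on $[t_0,t_1]\times\R^d$.
\end{enumerate}
\end{definition}

Below, $C_1$ denotes constants that depend only on $d$, $\V$ and $\|\psi'\|_\infty$.

\begin{lemma}\label{lem:jac}
Let the solution be overdamped on $[t_0,t_1]$, and let $X_t(x,v)$ be the position of the characteristic that starts from $(x,v)$ at time $t_0$. For $|v|<\Lambda$ and $t\in[t_0,t_1]$, the map $X_t(\cdot,v)$ is a diffeomorphism of $\R^d$. Its derivative $Y_t$ satisfies
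\begin{gather}
|\log\det Y_t|\le C\Lambda\,\sup\eta\int_{t_0}^t\bar\gamma\dd s,\label{eq:jac1}\\
\int\log\det Y_t\dd f_{t_0}\ge\int_{t_0}^t\Big(\frac{G-C_1\eta E}{2\bar\gamma}-C\sqrt\cD\Big)\dd s-C.\label{eq:jac2}
\end{gather}
\end{lemma}

\begin{proof}
Along a characteristic we have
\[
\ddot Y+\gamma\dot Y+BY=0,\qquad B=D^2\Phi-D_x\cA,\qquad Y_{t_0}=\mathrm{Id},\quad\dot Y_{t_0}=0.
\]
Let $\dot\gamma$ be the derivative of $\gamma$ along the characteristic. Both $|\dot\gamma|$ and $|D_x\cA|$ are bounded by
\[
b:=\int|\psi'(|X_t-x'|)|\,|V_t-v'|\dd f_t'\le2\Lambda\cN.
\]
Hence $b$ and $|B|$ are at most $3\Lambda\eta\gamma^2\le\gamma^2/10$. The matrix $Q=\gamma^{-1}\dot YY^{-1}$ vanishes at $t_0$ and solves
\begin{equation}\label{eq:ric}
\dot Q=-\gamma Q-\gamma Q^2-\frac{\dot\gamma}\gamma Q-\frac B\gamma.
\end{equation}
As long as $|Q|\le\frac14$, this gives $\ddt|Q|\le-\frac\gamma2|Q|+|B|/\gamma$. Consequently $Y$ stays invertible, and
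\[
|Q|\le6\Lambda\sup\eta\le\frac15,\qquad \int_{t_0}^t\gamma|Q|^2\dd s\le4\int_{t_0}^t\frac{|B|^2}{\gamma^3}\dd s.
\]
Since $|X_t-x|\le\Lambda(t-t_0)$, the local diffeomorphism $X_t(\cdot,v)$ is proper, and so it is a global one. The identity $\ddt\log\det Y=\gamma\tr Q$ yields \eqref{eq:jac1}. We now take the trace of \eqref{eq:ric}, integrate in time, and use $b^2/\gamma^3\le b/\gamma$. With constants depending only on $d$, we find
\begin{equation}\label{eq:logdet}
\log\det Y_t\ge-C+\int_{t_0}^t\Big(-\frac{\Delta\Phi}\gamma-C\frac{|D^2\Phi|^2}{\gamma^3}-C\frac b\gamma\Big)\dd s.
\end{equation}

It remains to integrate \eqref{eq:logdet} against $f_{t_0}$. Condition (b) and Lemma~\ref{lem:mass} give $\int|D^2\Phi|^2\gamma^{-3}\dd\rho\le C_1\eta E/\bar\gamma$. Since $|\psi'|\le C\psi$ and $\cN\le\gamma^2$, the Cauchy--Schwarz inequality gives $b^2\le C\gamma^2\int\psi\,|v-v'|^2\dd f'$, and thus $\int b\gamma^{-1}\dd f\le C\sqrt\cD$.

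For the main term we write $\gamma^{-1}=(2\bar\gamma)^{-1}+g^2$ with $g>0$. Then $g^2\ge(2\gamma)^{-1}$ and
\[
|\nabla g|^2\le\frac{|\nabla\gamma|^2}{2\gamma^3}\le\frac{\|\psi'\|_\infty\,\eta}{2\bar\gamma}.
\]
Symmetrization in $x$ and $x'$ shows that
\[
-\int\frac{\Delta\Phi}\gamma\dd\rho=\frac G{2\bar\gamma}-\iint g(x)g(x')\Delta\V(z)\dd\rho\dd\rho'-\frac12\iint(g(x)-g(x'))^2\Delta\V(z)\dd\rho\dd\rho'.
\]
The first double integral is nonpositive because $\hat\V>0$. The second has modulus at most $C_1\eta E/\bar\gamma$ by Lemma~\ref{lem:mass}. This proves \eqref{eq:jac2}.
\end{proof}

\subsection{A Lyapunov functional for the expansion}

For $t\ge t_0\ge1$ we set
\begin{gather*}
Z=t^{d\alpha}\cH+\alpha t^{-k\alpha}I,\qquad Z^*(t)=1+\sup_{[t_0,t]}Z,\qquad \cR(t)=I(t)-I(t_0)-d\int_{t_0}^t\cH\dd s,\\
\tilde\cD=\frac12\iint\psi(|z|)\Big|v-v'-\frac{\alpha z}t\Big|^2\dd f\dd f'=\cD-\frac{2\alpha}t\dot I+\frac{\alpha^2}{t^2}J.
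\end{gather*}
Since $d\alpha+k\alpha=1$, Proposition~\ref{prop:bal} gives the identity
\begin{equation}\label{eq:lyap}
\ddt\big(Z+\alpha t^{-k\alpha}\cR\big)=-t^{d\alpha}\tilde\cD+\alpha^2t^{-1-k\alpha}(J-kI-k\cR).
\end{equation}
The next proposition shows that $\cR$ is of lower order in the overdamped regime.

\begin{proposition}\label{prop:lyap}
Let $t_0\ge1$, and let the solution be overdamped on $[t_0,t_1]$ with $\bar\gamma=\Gamma t^{-\alpha\beta}$ and $\eta\le\eta_1t^{-\eps}$, where $0\le\eps\le\alpha\delta$. Assume that $\supp\rho_{t_0}\subset B_{2\Lambda t_0}$ and $\cS(f_{t_0})\le\sigma t_0^\alpha$. Then for $t\in[t_0,t_1]$,
\begin{gather}
|\cR|+|J-kI|+\int_{t_0}^t(G+K)\dd s\le t^{k\alpha}\theta(t)Z^*(t),\label{eq:err}\\
Z(t)+\int_{t_0}^ts^{d\alpha}\tilde\cD\dd s\le Z(t_0)+\theta(t)Z^*(t)+\int_{t_0}^t\theta Z^*\frac{\mathrm ds}s.\label{eq:Z}
\end{gather}
Here $\theta(t)=C_1\eta_1t^{-\eps}+C_2t^{-\alpha\delta}$, and $C_2$ depends only on $\V$, $\psi$, $\Lambda$, $\Gamma$ and $\sigma$.
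\end{proposition}

\begin{proof}
By Lemma~\ref{lem:jac}, the map $(x,v)\mapsto(X_t(x,v),v)$ sends $\supp f_{t_0}$ injectively into $B_{2\Lambda t}\times B_\Lambda$, with Jacobian $\det Y_t$. Jensen's inequality, applied to $\det Y_t/f_{t_0}$, gives
\[
\int\log\det Y_t\dd f_{t_0}\le\cS(f_{t_0})+\log|B_{2\Lambda t}\times B_\Lambda|\le C_2t^\alpha.
\]
For $T\in[t_0,t]$ we have $\int_T^{2T}\cD\le\cH(f_T)\le T^{-d\alpha}Z^*(t)$. The bound on the support gives $K\le C_2t^\beta\cD$. We sum over dyadic intervals and use $k\le2$ and $\beta-d\alpha\le(k-1)\alpha$ to get
\[
\int_{t_0}^t\sqrt\cD\dd s\le C_2t^\alpha Z^*,\qquad\int_{t_0}^tK\dd s\le C_2t^{(k-1)\alpha}Z^*.
\]
We insert these bounds in \eqref{eq:jac2}. As $E\le s^{-d\alpha}Z^*$ and $1-d\alpha+\alpha\beta=2\alpha$, we obtain
\[
\int_{t_0}^ts^{\alpha\beta}G\dd s\le\big(C_1\eta_1t^{2\alpha-\eps}+C_2t^\alpha\big)Z^*(t).
\]
An integration by parts removes the weight:
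\[
\int_{t_0}^tG\dd s\le\big(C_1\eta_1t^{k\alpha-\eps}+C_2t^{(k-1)\alpha}\big)Z^*(t).
\]
By \eqref{eq:mom} and $k-\delta\ge1$, both $|\int x\cdot v\dd f|$ and $|J-kI|$ are at most $C_2t^{(k-\delta)\alpha}Z^*$. Now \eqref{eq:err} follows by integrating \eqref{eq:vir}, and \eqref{eq:Z} follows by integrating \eqref{eq:lyap}.
\end{proof}

\subsection{Reaching the overdamped regime}

We first show that dilute states satisfy the conditions of Definition~\ref{def:over}.

\begin{lemma}\label{lem:dilute}
There is $\eps_1>0$, depending only on $d$ and $\beta$, with the following property. Let $L\ge4$, $E\le C_0L^{-d}$ and $\int|x|^k\dd\rho\le C_0L^k$. Then, with constants that also depend on $C_0$,
\[
c(L+|x|)^{-\beta}\le\gamma(x)\le CL^{-\beta},\qquad\cN(x)\le CL^{\beta-\eps_1}(L+|x|)^{-3\beta}.
\]
In particular, condition (b) holds with $\bar\gamma=CL^{-\beta}$ and $\eta=C'L^{-\eps_1}$. If moreover $L$ is large and all velocities in $\supp f$ are bounded by $\Lambda\ge1$, then $v\cdot(\cA(x,v)-\nabla\Phi(x))<0$ for all $x$ and all $|v|=\Lambda$.
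\end{lemma}

\begin{proof}
Choose $C_3$ with $\rho(B_{C_3L})\ge\frac34$. For $x'\in B_{C_3L}$ we have
\begin{equation}\label{eq:core}
\psi(|x-x'|)\ge c(L+|x|)^{-\beta},
\end{equation}
which gives the lower bound on $\gamma$. Lemma~\ref{lem:mass} gives $\rho(B_\ell(x))\le C\min\{1,\ell/L\}^{d/2}$ for $\ell\ge1$. Since $\beta<d/2$, summation over dyadic $\ell\le L$ gives the upper bound.

Put $r=L+|x|$. For $1\le\ell\le r/2$ the moment bound also yields $\rho(B_\ell(x))\le C(L/r)^k$. By \eqref{eq:beta} we can choose $\eps_1>0$ with $2\beta+\eps_1<\min\{\frac d2(1-\frac{3\beta}k),1+\beta\}$. Interpolation between the two mass bounds gives
\[
\rho(B_\ell(x))\le C(L/r)^{3\beta}(\ell/L)^{2\beta+\eps_1}.
\]
The kernel defining $\cN$ is at most $C\langle z\rangle^{-1-\beta}$. A dyadic sum therefore gives
\[
\cN\le Cr^{-1-\beta}+C(L/r)^{3\beta}L^{-2\beta-\eps_1}.
\]
This is the claimed bound, because $3\beta\le1+\beta$.

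Finally let $v=\Lambda e$ with $|e|=1$. The function $\Lambda-e\cdot v'$ has mean $\Lambda$ and takes values in $[0,2\Lambda]$. Its integral over $\{x'\in B_{C_3L}\}$ is thus at least $\Lambda/2$. By \eqref{eq:core} we get $e\cdot\cA\le-cr^{-\beta}$, whereas $|\nabla\Phi|\le\cN\le CL^{-\eps_1}r^{-\beta}$.
\end{proof}

The last assertion yields condition (a) on every time interval on which the hypotheses on $\rho$ hold, provided that the support starts in the strip. One considers the first time at which $|V_t|=\Lambda$, first for the characteristics in the support and then for any other one.

For repulsive potentials, the only obstruction to dispersion is the formation of isolated point masses. We show next that absolutely continuous data do not form them.

\begin{proposition}\label{prop:vanish}
Let $\beta=0$, let $\V$ be repulsive and let $f_0$ be absolutely continuous. Then $\cH(f_t)\to0$.
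\end{proposition}

\begin{proof}
Let $\underline\psi=\inf\psi>0$. We label characteristics by their initial points $\zeta\in\supp f_0$. By \cite[Theorem 1.3 and Lemma 3.3]{DHJT}, the velocities are uniformly bounded, $K\to0$ and $\int|\nabla\Phi|^2\dd\rho\to0$. Since $\cD\ge2\underline\psi K$, we have $\int_0^\infty|V_t(\zeta)|^2\dd t<\infty$ for almost every $\zeta$. For such $\zeta$, Barb\u alat's lemma gives $V_t(\zeta)\to0$, and hence $\cA_t(X_t,V_t)\to0$. As $t\mapsto\nabla\Phi_t(X_t)$ is Lipschitz, a second application gives $\nabla\Phi_t(X_t(\zeta))\to0$. We discard the other labels and fix $\zeta$.

\emph{Step 1: the swarm near $X_t(\zeta)$.} Let $\nu$ be a vague limit of the translates of $\rho_t$ by $-X_t(\zeta)$, along times tending to infinity. Then $\nabla\V*\nu$ vanishes $\nu$-almost everywhere and at the origin. Testing with $x\min\{1,n/|x|\}$, symmetrizing and letting $n\to\infty$ gives $\iint z\cdot\nabla\V(z)\dd\nu\dd\nu'=0$. By repulsivity, $\nu$ is a multiple of a Dirac measure, and $\nabla\V*\nu(0)=0$ forces $\nu=m\delta_0$ with $m\ge0$.

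As $\hat\V>0$, there are $c_0,r_0>0$ with $D^2\V\le-c_0\mathrm{Id}$ on $\overline B_{r_0}$. Put $m_t=\rho_t(B_{r_0/2}(X_t(\zeta)))$. The description of the vague limits implies
\begin{equation}\label{eq:local}
\Phi_t(X_t(\zeta))=\V(0)m_t+o(1),\qquad D^2\Phi_t\le(-c_0m_t+o(1))\,\mathrm{Id}\quad\text{on }\overline B_{r_0}(X_t(\zeta)).
\end{equation}
Consider two characteristics $\zeta'\neq\zeta''$ while both lie in this ball. Put $q=|X_t(\zeta')-X_t(\zeta'')|^2$, and put $\lambda=\dot q/q$ where $q>0$. Subtracting the characteristic equations and using \eqref{eq:local}, we obtain
\begin{equation}\label{eq:lambda}
\dot\lambda\ge-\lambda^2-\gamma\lambda+2c_0m_t-e_t,\qquad 0\le e_t=o(1)+C|V_t(\zeta'')|.
\end{equation}
Here $\gamma=\gamma_t(X_t(\zeta'))\ge\underline\psi$, and the term $o(1)$ depends only on $\zeta$. In particular, for $0<\eps\le\underline\psi/4$,
\begin{equation}\label{eq:barrier}
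e_t\le\underline\psi\eps/4\quad\text{and}\quad-\underline\psi/2\le\lambda\le-\eps\qquad\text{imply}\qquad\dot\lambda\ge\underline\psi\eps/4.
\end{equation}

\emph{Step 2: an exceptional null set.} Let $\mathcal Z$ be the set of $\zeta'$ with $|X_t(\zeta')-X_t(\zeta)|^2=O(e^{-\underline\psi t/2})$. Let $\mathcal Z_n$ consist of those $\zeta''\in\mathcal Z$ that lie in the ball and have $e_t\le\underline\psi^2/16$ for all $t\ge n$. These sets are Borel and exhaust $\mathcal Z$.

Suppose that two distinct labels in $\mathcal Z_n$ have the same position at time $n$. Their velocities differ, so $\lambda>0$ just after time $n$. By \eqref{eq:barrier}, $\lambda\ge-\underline\psi/4$ from then on, which contradicts the definition of $\mathcal Z$. Thus the image of $\mathcal Z_n$ under the flow at time $n$ is a graph over the position variable. It is Lebesgue null, and hence $f_0(\mathcal Z)=0$.

\emph{Step 3: all other characteristics.} Let $\zeta'\notin\mathcal Z$ and $\zeta''=\zeta$, and fix $\eps$. We claim that for large $t$ we have $q>0$, and $\lambda\ge-\eps$ whenever $q<r_0^2$. There are two cases. If $q\ge r_0^2$ at arbitrarily late times, then each late entry into the ball occurs with $\lambda=o(1)$, because both velocities tend to zero. Otherwise $\zeta'$ eventually stays in the ball, and $\lambda>-\underline\psi/2$ at arbitrarily late times since $\zeta'\notin\mathcal Z$. In both cases the claim follows from \eqref{eq:barrier}.

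Inside the ball we therefore have $|\lambda|\le\lambda+2\eps$, and \eqref{eq:lambda} gives
\[
2c_0m_t\le\ddt\arctan\lambda+C\lambda+C'\eps.
\]
We integrate over those visits to the ball during which $q$ drops below $r_0^2/4$, stopping at time $T$. There are $o(T)$ such visits, since the relative velocity tends to zero. In the first case $\int\lambda\le0$ on each visit, because it starts at $q=r_0^2$. In the second case there is one final visit, on which $\int\lambda$ is bounded above. As $\eps$ is arbitrary,
\[
\frac1T\int_0^Tm_t\,\mathbf 1_{\{q<r_0^2/4\}}\dd t\to0.
\]
Integration over $\zeta'$ gives $\frac1T\int_0^Tm_t^2\dd t\to0$. By \eqref{eq:local} and integration over $\zeta$, the time average of $E$ tends to zero. Since $K\to0$ and $\cH$ is nonincreasing, $\cH\to0$.
\end{proof}

We can now prove that the swarm obeys the expected scaling bounds.

\begin{proposition}\label{prop:apriori}
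Under the hypotheses of Theorem~\ref{thm:A} or Theorem~\ref{thm:B}, and after a shift of time, there is $t_0\ge1$ such that
\begin{equation}\label{eq:apriori}
\sup_{t\ge t_0}Z<\infty,\qquad\int_{t_0}^\infty t^{d\alpha}\tilde\cD\dd t<\infty,\qquad|\cR(t)|+\int_{t_0}^t(G+K)\dd s=o(t^{k\alpha}).
\end{equation}
\end{proposition}

\begin{proof}
\emph{The setting of Theorem~\ref{thm:A}.} By Proposition~\ref{prop:vanish}, case (i) is contained in case (ii). Let $\Lambda=1+\|\nabla\V\|_\infty/\underline\psi$. By \cite[Lemma 3.3]{DHJT}, the maximal speed in the support has limit superior at most $\Lambda-1$. Hence $\supp f_t\subset B_{2\Lambda t}\times B_\Lambda$ for all large $t$. For $v=\Lambda e$ with $|e|=1$ we then have
\[
e\cdot(\cA-\nabla\Phi)\le-\underline\psi\Lambda+\|\nabla\V\|_\infty<0,
\]
so condition (a) holds. With $C_1$ from Proposition~\ref{prop:lyap}, put
\[
\bar\gamma=\|\psi\|_\infty,\qquad\eta_*=\min\Big\{\frac1{30\Lambda},\frac{d\alpha}{8C_1}\Big\}.
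\]
Lemma~\ref{lem:mass} gives $\cN\le C(\ell^{-1}+\ell^{d/2}E^{1/2})$ for all $\ell\ge1$, and hence
\begin{equation}\label{eq:NE}
\cN\le CE^{1/(d+2)}.
\end{equation}
In case (ii), condition (b) therefore holds with $\eta=\eta_*$ for large $t$, provided that $h_0$ is small. In case (iii), $\cN$ and $C_1$ are bounded in terms of $\V$ alone, and $\Lambda\le2$ if $\psi_0$ is large. Condition (b) reads $\cN\le\eta_*\psi^2$, and it holds if $\psi_0$ is large.

We apply Proposition~\ref{prop:lyap} with a large $t_0$ and $\eps=0$. For large $t$ we have $\theta\le d\alpha/4$, so \eqref{eq:Z} gives
\[
Z^*(t)\le C+\frac{d\alpha}2\int_{t_0}^tZ^*\frac{\mathrm ds}s,
\]
where $C$ now depends on the solution. By Gronwall's lemma $Z^*\le Ct^{d\alpha/2}$, and thus $\cH\le Ct^{-d\alpha/2}$. In view of \eqref{eq:NE}, we may apply Proposition~\ref{prop:lyap} again with $\eta=\min\{\eta_*,\eta_1t^{-\eps}\}$, for some $\eta_1$ and some $\eps>0$. Now $\theta\to0$ and $\theta(t)/t$ is integrable. Gronwall's lemma shows that $Z^*$ is bounded, and \eqref{eq:apriori} follows from \eqref{eq:err} and \eqref{eq:Z}.

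\emph{The setting of Theorem~\ref{thm:B}.} Constants may now depend on $\Lambda$ but not on $\ell$, which is taken large. We first let the velocities relax during the time $\tau=\ell^\beta(\log\ell)^2$. Fix $C_0>\max\{(2\Lambda)^k,\Lambda|B_\Lambda|\,\|\V\|_{L^1}\}$. Let $[0,\tau']\subset[0,\tau]$ be the maximal interval on which $E\le C_0\ell^{-d}$ and $\int|x|^k\dd\rho\le C_0\ell^k$.

By Lemma~\ref{lem:dilute} with $L=\ell$, the solution is overdamped on $[0,\tau']$, and so $\supp\rho_t\subset B_{2\Lambda\ell}$. By \eqref{eq:jac1}, $|\log\det Y_t|\le C\ell^{-\eps_1}(\log\ell)^2\le\log2$. The image of $f_0$ under $(x,v)\mapsto(X_t,v)$ thus has density at most $2\Lambda\ell^{-d}$, which gives $\rho_t\le2\Lambda|B_\Lambda|\ell^{-d}$. Both inequalities defining $\tau'$ are therefore strict, and $\tau'=\tau$. On $[0,\tau]$,
\[
\dot K=-\cD-\int v\cdot\nabla\Phi\dd f\le-c\ell^{-\beta}K+C\ell^{-d}\sqrt K.
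\]
It follows that $K(\tau)\le C\ell^{2\beta-2d}\le C\ell^{-d}$. Moreover $\cS(f_\tau)\le C(\log\ell)^2\le\ell$.

We shift time so that $\tau$ becomes $t_0=\ell^{1/\alpha}$. Then $Z(t_0)\le C_4$, with $C_4$ independent of $\ell$. As long as $Z\le C_4+1$, Lemma~\ref{lem:dilute} applies with $L=t^\alpha$. Proposition~\ref{prop:lyap} then applies with $\sigma=1$ and $\eps=\alpha\min\{\eps_1,\delta\}$, and \eqref{eq:Z} gives $Z\le C_4+Ct_0^{-\eps}<C_4+1$. By continuity this holds for all $t\ge t_0$, and \eqref{eq:apriori} follows as before.
\end{proof}

\subsection{The pressure law}

We use the following form of Allard's lemma \cite{All}. The proof is the one familiar from \cite{DPR}, and we recall it for convenience.

\begin{lemma}[strong constancy lemma]\label{lem:allard}
For every $\eps>0$ there is $C_\eps$ with the following property. Let $p\ge0$, $F$ and $\cE$ be smooth, with $\nabla p=F+\dv\cE$. Then for every cube $Q$ of side length $h$,
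\[
\inf_{c\ge0}\int_Q|p-c|\le\eps\int_{2Q}p+C_\eps\int_{2Q}\big(|\cE|+h|F|\big).
\]
\end{lemma}

\begin{proof}
By scaling we may take $h=1$. If the claim fails, there are $p_n$ with $\int_{2Q}p_n=1$ and $F_n,\cE_n\to0$ in $L^1(2Q)$, for which the left side exceeds $\eps$. Take $0\le\chi\in C_c^\infty(2Q)$ with $\chi=1$ on $Q$. Then $\nabla(\chi p_n)=\tilde F_n+\dv(\chi\cE_n)$, where $\tilde F_n$ is supported in $2Q$ and bounded in $L^1$. Convolution with the fundamental solution gives $\chi p_n=g_n+h_n$, where
\[
g_n=\Delta^{-1}\dv\tilde F_n,\qquad h_n=\Delta^{-1}\dv\dv(\chi\cE_n).
\]
The sequence $g_n$ is relatively compact in $L^1_{\rm loc}$. The sequence $h_n$ tends to zero in distributions, and also in measure by the weak $(1,1)$ Calder\'on--Zygmund estimate. Since $h_n^-\le|g_n|$, Vitali's theorem gives $h_n^-\to0$ in $L^1_{\rm loc}$. As $|h_n|=h_n+2h_n^-$, the same holds for $h_n$. A subsequence of $p_n$ therefore converges in $L^1(Q)$. Its limit is constant, which is a contradiction.
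\end{proof}

\begin{proposition}\label{prop:pressure}
Let $L_n\to\infty$, and let $\rho_n$ be probability measures whose images under $x\mapsto x/L_n$ converge narrowly to $\mu$. Put $\Phi_n=\V*\rho_n$ and assume that
\[
L_n^dE(\rho_n)\le C,\qquad L_n^dG(\rho_n)\to0,\qquad L_n^{d+1}\int|\nabla\Phi_n|\dd\rho_n\le C.
\]
Then $\mu\in L^2(\R^d)$ and, for all $\varphi\in C_c^\infty(\R^d;\R^d)$,
\[
L_n^dE(\rho_n)\to\frac\kappa2\int\mu^2,\qquad L_n^{d+1}\int\varphi(x/L_n)\cdot\nabla\Phi_n\dd\rho_n\to-\frac\kappa2\int\mu^2\dv\varphi.
\]
\end{proposition}

\begin{proof}
Let $\omega$ be the standard Gaussian density and $u_n=\omega*\rho_n$. For $\cK\in C(\R^{2d})$, let $\|\cK\|_*$ be the sum, over the unit lattice cubes, of the supremum of $|\cK|$ on each cube. Put
\[
\cK[\rho](y)=\iint\cK(x-y,x'-y)\dd\rho\dd\rho'.
\]
Lemma~\ref{lem:mass} gives $\int\rho(y+[0,1]^d)^2\dd y\le CE$. By the Cauchy--Schwarz inequality, $\|\cK[\rho]\|_{L^1}\le C\|\cK\|_*E$. We claim that
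\begin{equation}\label{eq:factor}
\Big\|\cK[\rho_n]-u_n^2\int_{\R^{2d}}\cK\Big\|_{L^1}=o(L_n^{-d})\qquad\text{whenever }\|\cK\|_*<\infty.
\end{equation}
By density, it suffices to treat tensor products of two test functions. For these, it suffices to show that $\|\phi*\rho_n\|_{L^2}^2=o(L_n^{-d})$ for every Schwartz function $\phi$ with integral zero. On $\{|\xi|\le M\}$ we have $|\hat\phi|^2\le C_M|\xi|^2\hat\V$. Hence, using Lemma~\ref{lem:mass} again,
\[
\|\phi*\rho_n\|_{L^2}^2\le C_MG+M^{-2}\|\nabla\phi*\rho_n\|_{L^2}^2\le C_MG+CM^{-2}E.
\]
Letting $n\to\infty$ and then $M\to\infty$ proves \eqref{eq:factor}.

The choice $\cK=\frac12\V(x-x')\omega(x)$ gives $E(\rho_n)=\frac\kappa2\int u_n^2+o(L_n^{-d})$. Next, since $\nabla\V$ is odd, the mollified force is the divergence of the usual virial stress:
\[
\omega*(\rho_n\nabla\Phi_n)=\dv\cK[\rho_n],\qquad\cK(x,x')=-\frac12\nabla\V(z)\otimes z\int_0^1\omega(x'+sz)\dd s.
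\]
This kernel has finite norm and integral $\frac\kappa2\mathrm{Id}$. We rescale by setting
\[
U_n(y)=L_n^du_n(L_ny),\qquad F_n(y)=L_n^{2d+1}\big(\omega*(\rho_n\nabla\Phi_n)\big)(L_ny).
\]
Then \eqref{eq:factor} and the hypotheses yield
\begin{equation}\label{eq:press}
\frac\kappa2\nabla U_n^2=F_n+\dv\cE_n,\qquad\|U_n\|_{L^2}+\|F_n\|_{L^1}\le C,\qquad\|\cE_n\|_{L^1}\to0.
\end{equation}
Let $U_n^h$ be the average of $U_n$ over the cubes of a grid of mesh $h$. Since $(U_n-\sqrt c)^2\le|U_n^2-c|$, Lemma~\ref{lem:allard} gives
\[
\limsup_{n\to\infty}\|U_n-U_n^h\|_{L^2}^2\le C\eps+CC_\eps h.
\]
The probability densities $U_n$ converge narrowly to $\mu$. By tightness, $(U_n^h)_n$ is relatively compact in $L^2$ for fixed $h$. Choosing first $\eps$ and then $h$ small, we conclude that $U_n\to\mu$ in $L^2(\R^d)$. This proves the first limit. The left side of the second equals $\int\varphi\cdot F_n+O(L_n^{-1})$, so the second limit follows from \eqref{eq:press}.
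\end{proof}

\subsection{Identification of the profile}

Symmetry and uniqueness of steady states of aggregation--diffusion equations are known in much greater generality \cite{BDF,CHVY,DYY}. In our case, moving planes and the Krein--Rutman argument of \cite{BDF} give a short proof.

\begin{lemma}\label{lem:profile}
Let $\mu\in L^2$ be a centered probability density with finite $k$-th moment such that
\begin{equation}\label{eq:stat}
\frac\kappa2\nabla\mu^2=-\alpha\mu\nabla W*\mu
\end{equation}
in distributions. Then $\mu$ has compact support and solves \eqref{eq:profile}. At most one centered, compactly supported probability density solves \eqref{eq:profile}.
\end{lemma}

\begin{proof}
Put $W_1=\frac\alpha\kappa W$. Since $k>1$, the function $W_1*\mu$ is $C^1$, strictly convex and coercive. By \eqref{eq:stat}, $|\nabla\sqrt{\mu^2+\eps}|\le|\nabla W_1*\mu|$ for all $\eps>0$, so $\mu$ is locally Lipschitz. On each component $\Omega$ of $\{\mu>0\}$ we have $\mu=c-W_1*\mu$ for some $c$, and $\mu=0$ on $\partial\Omega$. Thus $\Omega$ is open and closed in the bounded convex set $\{W_1*\mu<c\}$, and so equals it. Every component then contains the minimum point of $W_1*\mu$. There is therefore only one, and \eqref{eq:profile} holds.

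Now let $\mu=U_+$ with $U=c-W_1*\mu$. Let $y^\lambda$ be the reflection of $y$ in the plane $\{y_1=\lambda\}$, and let $H_\lambda=\{y_1>\lambda\}$. Then
\[
U(x^\lambda)-U(x)=\int_{H_\lambda}\big(W_1(x-y^\lambda)-W_1(x-y)\big)\big(\mu(y^\lambda)-\mu(y)\big)\dd y,
\]
and the first factor is positive for $x,y\in H_\lambda$. Let $\lambda_0$ be the smallest number such that $\mu(y^\lambda)\ge\mu(y)$ on $H_\lambda$ for all $\lambda\ge\lambda_0$. Suppose that $\mu$ is not symmetric about $\partial H_{\lambda_0}$. The identity and its normal derivative on the plane then show that the continuous function $(U(x^\lambda)-U(x))/(x_1-\lambda)$ is positive on $\supp\mu\cap\overline H_\lambda$ for $\lambda=\lambda_0$. By compactness this persists for nearby $\lambda$, contrary to the choice of $\lambda_0$. The direction was arbitrary and $\mu$ is centered, so $\mu$ is radial and nonincreasing.

Let $\mu_1,\mu_2$ be two solutions whose supports have radii $R_1\le R_2$. On $H_0$ the functions $g_i=-\partial_1\mu_i\ge0$ satisfy $g_i=\mathbf 1_{B_{R_i}}Tg_i$, where $T$ has the positive symmetric kernel $W_1(x-y^0)-W_1(x-y)$. Integrating over $H_0$, we get
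\[
\int g_1g_2=\int g_1Tg_2=\int g_2Tg_1=\int g_1g_2+\int_{B_{R_2}\setminus B_{R_1}}g_2Tg_1,
\]
so $R_1=R_2$. Every combination $g=g_1-sg_2$ then satisfies $|g|\le T|g|$ on the half ball, with strict inequality if $g$ changes sign. Pairing with $g_2$ gives equality, so no such combination changes sign. Hence $g_1$ and $g_2$ are proportional, and $\mu_1=\mu_2$ since both have mass one.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:A} and~\ref{thm:B}]
The conclusions are invariant under time shifts, so we may assume \eqref{eq:apriori}. Constants may now depend on the solution. For large $t$, Lemma~\ref{lem:dilute} applies with $L=t^\alpha$.

\emph{Step 1: velocities.} Put
\[
y=t^{-\alpha}x,\qquad w=t^{1-\alpha}\Big(v-\frac{\alpha x}t\Big),\qquad\psi_t(s)=t^{\alpha\beta}\psi(t^\alpha s).
\]
Then $\dot y=w/t$ along characteristics, and $c\langle s\rangle^{-\beta}\le\psi_t(s)\le Cs^{-\beta}$. Moreover,
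\[
e(t):=\frac12\iint\psi_t(|y-y'|)|w-w'|^2\dd f\dd f'=t^{1+d\alpha}\tilde\cD
\]
satisfies $\frac1T\int_T^{2T}e\dd t\to0$. The $k$-th moments of $\mu_t$ are bounded and $w$ has mean zero. The Cauchy--Schwarz inequality therefore gives $\int|w|\dd f\le\iint|w-w'|\dd f\dd f'\le C\sqrt e$. This proves \eqref{eq:hubble}, and it shows that
\begin{equation}\label{eq:slow}
\sup_{T\le t\le2T}\mathcal W_1(\mu_t,\mu_T)\to0\qquad\text{as }T\to\infty.
\end{equation}

\emph{Step 2: forces.} Differentiation along characteristics gives
\[
\ddt\int v\cdot\nabla\Phi\dd f=-\int|\nabla\Phi|^2\dd\rho+\int\cA\cdot\nabla\Phi\dd f+\frac12\iint(v-v')\cdot D^2\V(z)(v-v')\dd f\dd f'.
\]
We have $\int|\cA|^2\dd f\le2\cD\sup\gamma\le CL^{-\beta}\cD$. Let $v_*$ be the mean velocity of the particles in $B_{C_3L}$. The last term above is at most
\[
C\int\cN\,|v-v_*|^2\dd f\le CL^{-\beta}\int(L+|x|)^{-\beta}|v-v_*|^2\dd f\le CL^{-\beta}\cD,
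\]
by Lemma~\ref{lem:dilute}, \eqref{eq:core} and Jensen's inequality. Since $|\nabla\Phi|\le CL^{-2\beta}$ and $\int|\nabla\Phi|\dd\rho\le CE$, we also have $|\int v\cdot\nabla\Phi\dd f|\le CL^{-\beta}\cH$. Integration over $[T,2T]$ yields
\begin{equation}\label{eq:force}
\frac1T\int_T^{2T}\int|\nabla\Phi|^2\dd\rho\dd t\le CT^{-1-\alpha\beta}\cH(f_T)\le CT^{-2(d+1)\alpha}.
\end{equation}

\emph{Step 3: the limit equation.} Let $T_n\to\infty$. Along a subsequence, $\mu_{T_n}$ converges in $\mathcal W_1$ to a centered measure $\mu$ with finite $k$-th moment. By \eqref{eq:slow}, $\mu_t\to\mu$ uniformly for $t=\tau T_n$ with $\tau\in[1,2]$. For $\varphi\in C_c^\infty(\R^d;\R^d)$ we have
\[
\int\varphi(y)\cdot(\cA-\nabla\Phi)\dd f=\ddt\int v\cdot\varphi(y)\dd f-t^{-\alpha}\int v\cdot D\varphi(y)\Big(v-\frac{\alpha x}t\Big)\dd f.
\]
We multiply by $T_n^{-1}\chi(t/T_n)\,t^{(d+1)\alpha}$, where $\chi\in C_c^\infty(1,2)$ has integral one, and integrate in time. On the right side we integrate by parts and use $\int|v|\dd f\le Ct^{\alpha-1}(1+\sqrt e)$. That side is then bounded by
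\[
CT_n^{(d+2)\alpha-2}+CT_n^{-k\alpha}\int_{T_n}^{2T_n}K\dd t,
\]
which tends to zero by \eqref{eq:apriori} and because $(d+2)\alpha-2=\alpha\beta-1<0$.

On the left side, the alignment term is
\[
t^{(d+1)\alpha}\int\varphi\cdot\cA\dd f=-\frac12\iint\psi_t(|y-y'|)\big(\alpha(y-y')+w-w'\big)\cdot\big(\varphi(y)-\varphi(y')\big)\dd f\dd f'.
\]
The contribution of $w-w'$ is $O(\sqrt e)$. The remainder converges to $-\alpha\int\varphi\cdot\nabla W*\mu\dd\mu$, uniformly in $\tau$. Indeed, $s\psi_t(s)\to\psi_\infty s^{1-\beta}$ locally uniformly on $[0,\infty)$, and the $k$-th moments are bounded.

For the potential term we use \eqref{eq:apriori} and \eqref{eq:force}. They provide $\eps_n\to0$ such that, for each $M$, the inequalities
\[
t^{d\alpha}(G+K)\le\eps_n,\qquad t^{(d+1)\alpha}\int|\nabla\Phi|\dd\rho\le M
\]
hold for all $\tau$ outside a set of measure at most $\eps_n+CM^{-2}$. Proposition~\ref{prop:pressure} applies along every sequence $\tau_n$ for which they hold. Hence $\mu\in L^2$ and, in measure on $[1,2]$,
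\begin{equation}\label{eq:meas}
t^{(d+1)\alpha}\int\varphi\cdot\nabla\Phi\dd\rho\to-\frac\kappa2\int\mu^2\dv\varphi,\qquad t^{d\alpha}\cH(f_t)\to h:=\frac\kappa2\int\mu^2.
\end{equation}
By \eqref{eq:force} the first sequence is bounded in $L^2(1,2)$, so it converges in $L^1(1,2)$. Altogether, $\mu$ solves \eqref{eq:stat}. By Lemma~\ref{lem:profile}, $\mu_\infty$ exists and $\mu=\mu_\infty$. As $T_n$ was arbitrary, $\mu_t\to\mu_\infty$ in $\mathcal W_1$.

\emph{Step 4: energy and moments.} The functions $\tau\mapsto T_n^{d\alpha}\cH(f_{\tau T_n})$ are monotone, so the second limit in \eqref{eq:meas} holds at every $\tau\in(1,2)$. Therefore $t^{d\alpha}\cH(f_t)\to h$ as $t\to\infty$. Since $\cR=o(t^{k\alpha})$, it follows that
\[
t^{-k\alpha}I\to\frac{dh}{k\alpha}=\frac12\iint W(y-y')\dd\mu_\infty\dd\mu_\infty',
\]
where the equality comes from testing \eqref{eq:stat} with $y$. By \eqref{eq:mom}, the integrals $\iint|y-y'|^k\dd\mu_t\dd\mu_t'$ converge to the corresponding integral for $\mu_\infty$. Thus $|y-y'|^k$ is uniformly integrable. So is $|y|^k$, because $|y|^k\le\int|y-y'|^k\dd\mu_t'$. This gives convergence in $\mathcal W_k$ and completes the proof of \eqref{eq:conv}.
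\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Gaussian repulsion]
Let $\V(x)=e^{-|x|^2}$ and let $\psi$ be any positive constant. By Theorem~\ref{thm:A}(i), every compactly supported solution of finite entropy spreads like $t^{1/(d+2)}$. The entropy condition cannot simply be dropped. A Dirac measure does not spread at all, and data with a bounded density on a subspace $\R^m\times\R^m$, $1\le m<d$, spread like $t^{1/(m+2)}$, by the same theorem in dimension $m$. For the Cucker--Smale weight $\psi(s)=(1+s^2)^{-\beta/2}$ with $0<\beta<\beta_d$, Theorem~\ref{thm:B} gives the rate $t^{1/(d+2-\beta)}$ for dilute data.
\end{example}

\begin{example}[regularized Morse potential]
Let $\V(x)=Re^{-|x|^2/r}-Ae^{-|x|^2/a}$ with $a>r>0$ and $A>0$. Suppose that
\[
\kappa=\pi^{d/2}\big(Rr^{d/2}-Aa^{d/2}\big)>0.
\]
Then $\hat\V\ge\kappa e^{-r|\xi|^2/4}$ and $|\xi\cdot\nabla\hat\V|\le C|\xi|^2e^{-r|\xi|^2/4}$. Hence Theorem~\ref{thm:A}(ii), (iii) and Theorem~\ref{thm:B} apply, although $\V$ is attractive at long range.

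The lattice in \cite[Figure 1]{DHJT} was computed for $d=2$, $R=10$, $a=5$, $A=r=1$ and $\psi=\frac12$. For these values $\kappa=5\pi$, and $\mu_\infty$ is supported in the disc of radius $160^{1/4}$. Every compactly supported solution of finite entropy and small energy therefore satisfies
\[
\int|x|^2\dd\rho_t\sim\frac43\sqrt{10\,t}\qquad\text{as }t\to\infty.
\]
In particular, the second moment bound of \cite[Conjecture 1.6]{DHJT} does not hold in this parameter range.
\end{example}

\section{Conclusion and outlook}

In the situations of Theorems~\ref{thm:A} and~\ref{thm:B}, the compactness that LaSalle's principle lacks in \cite{DHJT} is restored by a dilation. The rescaled trajectory has a single limit, which depends on $\V$ only through its integral and on $\psi$ only through its tail.

Several cases remain open. We expect Theorem~\ref{thm:B} to hold for all $\beta<1$ and, for repulsive potentials, without dilution. The bound $\beta<\beta_d$ comes from our estimate of the local mass by the energy and one moment. We also do not treat potentials with an attractive part at large energy and weak alignment. Finally, if $\hat\V$ changes sign, our entropy estimate no longer excludes clumps, and a different pressure law may emerge.

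\begin{thebibliography}{99}
\bibitem{DHJT} J. Daun, D. J. Happ, B. Jacob and C. Totzeck. Erratum to: Port-Hamiltonian structure of interacting particle systems and its mean-field limit. arXiv:2301.06121, version of February 2026.
\bibitem{JT} B. Jacob and C. Totzeck. Port-Hamiltonian structure of interacting particle systems and its mean-field limit. \emph{Multiscale Model. Simul.} 22, 2024.
\bibitem{CS} F. Cucker and S. Smale. Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control} 52, 2007.
\bibitem{CFRT} J. A. Carrillo, M. Fornasier, J. Rosado and G. Toscani. Asymptotic flocking dynamics for the kinetic Cucker--Smale model. \emph{SIAM J. Math. Anal.} 42, 2010.
\bibitem{LTB} A. J. Leverentz, C. M. Topaz and A. J. Bernoff. Asymptotic dynamics of attractive-repulsive swarms. \emph{SIAM J. Appl. Dyn. Syst.} 8, 2009.
\bibitem{BCY} D. Balagu\'e, J. A. Carrillo and Y. Yao. Confinement for repulsive-attractive kernels. \emph{Discrete Contin. Dyn. Syst. Ser. B} 19, 2014.
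\bibitem{Oel} K. Oelschl\"ager. Large systems of interacting particles and the porous medium equation. \emph{J. Differential Equations} 88, 1990.
\bibitem{LMG} P.-L. Lions and S. Mas-Gallic. Une m\'ethode particulaire d\'eterministe pour des \'equations diffusives non lin\'eaires. \emph{C. R. Acad. Sci. Paris S\'er. I} 332, 2001.
\bibitem{BE} M. Burger and A. Esposito. Porous medium equation and cross-diffusion systems as limit of nonlocal interaction. \emph{Nonlinear Anal.} 235, 2023.
\bibitem{FST} R. C. Fetecau, W. Sun and C. Tan. First-order aggregation models with alignment. \emph{Physica D} 325, 2016.
\bibitem{HMP} F. Huang, P. Marcati and R. Pan. Convergence to the Barenblatt solution for the compressible Euler equations with damping and vacuum. \emph{Arch. Ration. Mech. Anal.} 176, 2005.
\bibitem{KS} G. Karch and Y. Soga. Aggregation--diffusion equations with regular or repulsive interactions: Gaussian and self-similar asymptotics. arXiv:2609.21456, 2026.
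\bibitem{TT} E. Tadmor and C. Tan. Critical thresholds in flocking hydrodynamics with non-local alignment. \emph{Philos. Trans. Roy. Soc. A} 372, 2014.
\bibitem{CT} J. A. Carrillo and G. Toscani. Asymptotic $L^1$-decay of solutions of the porous medium equation to self-similarity. \emph{Indiana Univ. Math. J.} 49, 2000.
\bibitem{DR} J. Dolbeault and G. Rein. Time-dependent rescalings and Lyapunov functionals for the Vlasov--Poisson and Euler--Poisson systems, and for related models of kinetic equations, fluid dynamics and quantum physics. \emph{Math. Models Methods Appl. Sci.} 11, 2001.
\bibitem{All} W. K. Allard. An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. \emph{Proc. Sympos. Pure Math.} 44, 1986.
\bibitem{CCR} J. A. Ca\~nizo, J. A. Carrillo and J. Rosado. A well-posedness theory in measures for some kinetic models of collective motion. \emph{Math. Models Methods Appl. Sci.} 21, 2011.
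\bibitem{DPR} G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. \emph{Ann. of Math.} 184, 2016.
\bibitem{BDF} M. Burger, M. Di Francesco and M. Franek. Stationary states of quadratic diffusion equations with long-range attraction. \emph{Commun. Math. Sci.} 11, 2013.
\bibitem{CHVY} J. A. Carrillo, S. Hittmeir, B. Volzone and Y. Yao. Nonlinear aggregation-diffusion equations: radial symmetry and long time asymptotics. \emph{Invent. Math.} 218, 2019.
\bibitem{DYY} M. G. Delgadino, X. Yan and Y. Yao. Uniqueness and nonuniqueness of steady states of aggregation-diffusion equations. \emph{Comm. Pure Appl. Math.} 75, 2022.
\end{thebibliography}

\end{document}
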